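# Encode Once, Resolve Every Link: Most Expressive Link Representations at Sublinear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable link predictors encode a graph once and then read a few node embeddings per link. They separate some non-automorphic links but merge others. Known constructions that separate exactly the non-automorphic links need, in the worst case, quadratic memory or linear work per link. We show that neither is necessary. On every $n$-node graph, embeddings of $O(\log^2 n)$ bits per node give a most expressive link representation in time $\tilde O(n^{1/4})$ per link. A second construction of the same width reads only $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ embeddings per link. Both are exact and invariant under node relabeling, although their embeddings break symmetry. Breaking it is necessary: with invariant embeddings of any width, a readout that also has access to neighborhoods and shortest paths may need $\Omega(n)$ nodes.

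## 1 Introduction

Graph Neural Networks (GNNs) give automorphic nodes equal embeddings. A decoder that sees only the two endpoints therefore merges links with different structural roles. This is the automorphic node problem [2, 3, 4].

Remedies add structural features (SFs) before, alongside or after message passing [5]. SF-then-GNN methods mark the query and rerun the network [3, 6]. With an ideal node encoder, this labeling trick separates exactly the non-automorphic links [3], at the price of a pass over the graph for each link. GNN-then-SF methods encode the graph once. Among them, SP4LP of Ferrini et al. [1] applies a sequence model to the embeddings along shortest paths.

The aim of SP4LP is to remove the automorphic node problem while keeping each query cheap. Its guarantee, however, is that *some* links with automorphic endpoints are separated. This leaves open whether a model that encodes once, stores little and reads few embeddings can resolve *every* link of *every* graph.

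In this paper we construct such a model, which we call CanonLP.

CanonLP is **most expressive**. Two links receive the same representation if and only if they are automorphic. There is no error probability and no assumption on the graph.

CanonLP is **compact and sublinear**. It stores $O(\log^2 n)$ bits per node, even on dense graphs, which is within a logarithmic factor of optimal. One version takes time $\tilde O(n^{1/4})$ per link. The other reads $n^{o(1)}$ embeddings per link and extends to node tuples.

Finally, **symmetry breaking is necessary**. With invariant node embeddings, even perfect ones, no sequence model on shortest paths is most expressive, and adaptive exploration needs linearly many nodes.

## 2 Preliminaries

A graph $G=(V,E,\mathbf X)$ has nodes $V=[n]$ and node features $\mathbf X$. Its group of feature-preserving automorphisms is $\Gamma$. Groups act entrywise on sequences, and $\Gamma x$ and $\Gamma_x$ denote the orbit and stabilizer of $x$. We write $\log=\log_2$, and $\tilde O$ hides powers of $\log n$.

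**Definition 2.1** (*automorphic links*). A link is any pair of nodes. Two links are **automorphic**, written $(u,v)\simeq(u',v')$, if some $\gamma\in\Gamma$ maps $\{u,v\}$ to $\{u',v'\}$.

**Definition 2.2** (*most expressive*). A link representation $F$ is **most expressive** if it is invariant under node relabeling and, for every $G$,
$$F((u,v),G)=F((u',v'),G)\iff (u,v)\simeq(u',v').$$

This is the top of the expressiveness order used in [1, 7]. Both implications matter, since node identifiers alone would separate all links.

**Definition 2.3** (*encode-once model*). An **encode-once model** of width $b$ has two parts. The encoder maps $G$ to embeddings $\mathbf z_1,\dots,\mathbf z_n\in\{0,1\}^b$. The readout is one deterministic algorithm, shared by all graphs. It receives $n$ and a query, reads embeddings adaptively, and has no other access to $G$.

This definition keeps the cost structure of GNN-then-SF: one preprocessing stage, followed by a per-link cost. As in the theory of the labeling trick, the encoder may solve isomorphism problems.

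**Definition 2.4** (*invariant encoder*). An encoder is **invariant** if $\mathbf z_{\pi v}(\pi G)=\mathbf z_v(G)$ for every node permutation $\pi$.

**Definition 2.5** (*canonizer*). A **canonizer** on $q$-tuples is a map $\kappa:V^q\to V^q$ with $\kappa(x)\in\Gamma x$ and $\kappa(\gamma x)=\kappa(x)$ for all $\gamma\in\Gamma$.

## 3 Related Work

**Expressive link representations.** Srinivasan and Ribeiro [2] obtain most expressive representations as expectations over positional embeddings. Zhang et al. [3] obtain them by re-encoding the graph for each link. BUDDY [4], NCN [5], SP4LP [1] and EO-GNN [8] are cheaper but have no completeness guarantee, and Lachi et al. [7] organize such models into a hierarchy. Obtaining invariance by canonicalizing the input is also an established idea [9]. Our concern is its cost per link.

**Computing with permutation groups.** Minimal images of sets and tuples are usually computed with stabilizer chains [10, 11, 12]. For pairs, one can store a quadratic table, or store generators and explore a stabilizer orbit in up to linear time. We know of no earlier method with near-linear memory and sublinear query time for all groups.

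**Borrowed techniques.** We use random subproducts [13], cube doubling [14], Sims's sifting [10], and structure forests extended by the natural domains of alternating groups [15]. Our first readout adapts Pollard's rho method [16] and Hellman's tables [17], as in discrete logarithms with preprocessing [18]. The second balances rounds against word length, in the manner of [19, 20]. It handles large alternating groups through random conjugates of a single Sylow subgroup. The lower bound adapts the Cai–Fürer–Immerman construction [25, 26].

## 4 CanonLP: A Most Expressive Encode-Once Model for Link Representation

Fix a canonical labeling $\lambda_G$, so that $\lambda_G(G)$ depends only on the isomorphism class of $G$. The encoder builds a table describing a canonizer $\kappa$ of $\lambda_G(G)$, with one fixed table for each class. It cuts the table into $n$ equal pieces. The embedding $\mathbf z_v$ consists of the $v$-th piece and $\lambda_G(v)$. Using lexicographic order, define
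$$\mathrm{CanonLP}((u,v),G)=\min\{\kappa(\lambda_Gu,\lambda_Gv),\ \kappa(\lambda_Gv,\lambda_Gu)\}.$$

**Proposition 4.1.** *For every choice of canonizers, CanonLP is most expressive.*

The difficulty is to make the table small and the evaluation of $\kappa$ cheap at the same time.

**Theorem 4.2.** *There is a most expressive encode-once model of width $O(\log^2 n)$ whose readout takes time $\tilde O(n^{1/4})$. More generally, for every integer $1\le T\le\lceil n^{1/4}\rceil$, width $O((1+n/T^4)\log^2n)$ allows time $\tilde O(T)$. Given the canonical graph and generators of its automorphism group, the table can be built in expected polynomial time.*

The readout moves one endpoint to a fixed representative. It then moves the other endpoint along pseudorandom walks that stay in the orbit of the link. In a large orbit, a walk meets a stored landmark. In a small orbit, the walks find a distinguished cycle, so no landmark is needed. By [21], the whole preprocessing takes quasipolynomial time.

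If we count only embeddings read, the polynomial cost disappears.

**Theorem 4.3.** *For every fixed $q$, every graph has a canonizer on $q$-tuples that a single readout evaluates from embeddings of width $O(\log^2n)$ with*
$$2^{O(\sqrt{\log n\log\log n})}$$
*reads. In particular, there is a most expressive encode-once model with this width and $n^{o(1)}$ reads per link.*

The readout describes each node by a coarse-to-fine sequence and minimizes that sequence in few rounds. It represents automorphisms as words and evaluates them only at the points it needs. The proof uses published consequences of the classification of finite simple groups.

Width $\Omega(\log n)$ is necessary. Indeed, the embeddings determine which links are automorphic, so they must differ on all $2^{\Omega(n\log n)}$ perfect matchings of $[n]$.

### 4.1 Further comparison with SP4LP

Let $\mathsf C^k$ be first-order logic with counting and $k$ variables. It has the distinguishing power of the $(k-1)$-dimensional folklore Weisfeiler–Leman test [25].

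**Proposition 4.4.** *There are $c>0$ and infinitely many connected graphs of maximum degree four, with links $(u,v)\not\simeq(u,v')$, such that the following holds. After the nodes are labeled by any invariant encoder, the two links satisfy the same $\mathsf C^k$ formulas for all $k\le cn$.*

Three variables suffice to count the walks between two nodes that carry a given label sequence. SP4LP therefore merges these links for every invariant encoder and every sequence model, even when it aggregates all shortest paths.

The obstruction also applies to adaptive readouts. Suppose a readout picks $t$ nodes in turn, each uniformly from a set defined in terms of the earlier nodes with $k$ further variables. Suppose it also observes features definable in this way. These rules allow arbitrary unread nodes, common neighbors, distances and steps along shortest paths. If $t+k+2\le cn$, its observations have the same distribution on both links.

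For constant $k$, invariant encoders thus require $\Omega(n)$ reads, whereas Theorem 4.3 uses $n^{o(1)}$. All proofs are in Appendix A.

## 5 Conclusion

The automorphic node problem can be solved completely with one encoding stage, polylogarithmic embeddings and sublinear work per link. The embeddings must break symmetry, and the readout can restore it exactly.

**Limitations.** The encoders are group-theoretic algorithms, and we make no claim that training finds them or that they improve accuracy. The representation identifies the role of a link within its graph, but features such as distance need not be cheap to recover from it. Theorem 4.3 bounds reads only. The best running time we prove for all graphs is that of Theorem 4.2.

**Future work.** At polylogarithmic width, it remains open whether $n^{o(1)}$ time is achievable, and whether the two endpoint embeddings alone suffice.

## A Proofs

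We assume that $n$ is large, since for bounded $n$ all answers can be stored.

### A.1 Proof of Proposition 4.1

The output is a link automorphic to $(\lambda_Gu,\lambda_Gv)$ in the canonical graph, so equal outputs imply automorphic inputs. The output is unchanged by swapping the endpoints or applying an automorphism, which gives the converse. If $\pi:G\to G'$ is an isomorphism, then $\lambda_{G'}\pi\lambda_G^{-1}$ is an automorphism of the canonical graph. This gives invariance. ∎

### A.2 Sampling automorphisms

Both constructions use the following form of the Erdős–Rényi argument [13].

**Lemma A.1.** *Let a finite group $H$ act on a finite set $Z$, and let $0<\varepsilon\le1/2$. There are $g_1,\dots,g_d\in H$, with $d=O(\log(|Z|/\varepsilon))$, such that for a uniform nonzero $e\in\{0,1\}^d$, the element $g_e=g_1^{e_1}\cdots g_d^{e_d}$ satisfies*
$$\Pr[g_ez=z']=\frac{1\pm\varepsilon}{|Hz|}\qquad\text{for all }z\in Z,\ z'\in Hz.$$

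We call $(g_1,\dots,g_d)$ a *sampler* and $e$ a *seed*.

*Proof.* Choose the $g_i$ independently and uniformly. Each $g_e$ is then uniform. Given two distinct seeds, some $g_i$ occurs in exactly one of the two products. Conditioning on the other generators shows that the products are independent.

By Chebyshev's inequality, the claim fails for a given $(z,z')$ with probability at most $|Z|/(\varepsilon^2(2^d-1))$. If $2^d-1\ge2|Z|^3/\varepsilon^2$, it holds for all pairs with probability at least $1/2$. ∎

### A.3 Proof of Theorem 4.2

**Random steps.** Take a sampler for $\Gamma$ on $V^2$ with $\varepsilon=n^{-6}$. Call the least node of each $\Gamma$-orbit its *root*. For every node $x$, choose a subproduct $t_x$ that maps $x$ to its root. For a root $r$, put
$$\operatorname{step}(r,y,e)=t_{g_er}\,g_e\,y.$$
The element $t_{g_er}g_e$ fixes $r$, so the result lies in $O=\Gamma_ry$. For $y'\in O$,
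$$\Pr_e[\operatorname{step}(r,y,e)=y']=\sum_{x\in\Gamma r}\Pr_e[g_e(r,y)=(x,t_x^{-1}y')]=\frac{1\pm\varepsilon}{|O|}.\tag{1}$$

**Table.** Let $K=\lceil C\log n\rceil$ for a large constant $C$. For each node $y$, store its images under all $g_i^{\pm1}$, the seed of $t_y$, the size $|\Gamma y|$, and independent random seeds $e_1(y),\dots,e_K(y)$. Also store $K^2$ independent random seeds $e'_j$. For each root $r$, this defines maps
$$f_i(y)=\operatorname{step}(r,y,e_i(y)),\qquad i\in[K].$$

Now consider each root $r$ with $|\Gamma r|>64T^2$ and each $\Gamma_r$-orbit $O$ of size $s>64T^2$. For each $i$, choose $h=\lfloor s/(4T^2)\rfloor$ independent uniform nodes $z\in O$. Store every *landmark* $(r,f_i^{T-1}(z))$, with the value $\min O$, in one sorted dictionary.

There are at most $n/(64T^2)$ such roots, and each has at most $Kn/(4T^2)$ landmarks. The table therefore has $O((n+n^2/T^4)\log^2n)$ bits.

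**Readout.** Given $(u,v)$, assume $|\Gamma u|\ge|\Gamma v|$. Otherwise, process $(v,u)$ and swap the result. Set $(r,y)=t_u(u,v)$ and $y_j=\operatorname{step}(r,y,e'_j)$. For all $i\in[K]$ and $j\in[K^2]$, iterate $f_i$ from $y_j$ for $KT$ steps.

- If a walk meets a landmark for $r$, return $r$ and the stored value.
- Otherwise, consider the cycles closed by the walks. Return $r$ and the least node that lies on a longest such cycle.

This takes time $\tilde O(T)$.

**Correctness.** Fix a query, and let $O=\Gamma_ry$ and $s=|O|$. We show that, with probability $1-O(n^{-3})$, the output equals a pair determined by the table and $(r,O)$ alone.

By (1), we may treat all values of the maps $f_i|_O$ and all starts $y_j$ as independent and uniform in $O$. This changes probabilities by at most $(Kn+K^2)\varepsilon$.

*Case $s>64T^2$.* Since $s\le|\Gamma v|\le|\Gamma r|$, landmarks were stored for $O$. Fix $i$ and expose the $h$ chains $z,f_i(z),\dots,f_i^{T-1}(z)$ in turn. A chain meets itself or an earlier chain with probability at most $hT^2/s\le1/4$. Hence, with probability at least $1/2$, the union $U$ of the chains has size at least $hT/2\ge s/(10T)$.

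The walk from $y_i$ consists of independent uniform nodes until it repeats or meets $U$. When $|U|\ge s/(10T)$, it therefore meets $U$ within its first $T$ nodes with probability at least
$$1-e^{-1/10}-\frac{T^2}{2s}>0.08.$$
It then reaches a landmark in fewer than $T$ further steps. These trials are independent over $i$, so the output is $(r,\min O)$ except with probability $0.96^K\le n^{-3}$.

*Case $s\le64T^2$.* There are no landmarks for $r$ in $O$. Let $y^*$ be the least node on a longest cycle among all cycles of $f_1|_O,\dots,f_K|_O$. We show in three steps that the readout finds it.

First, a walk fails to close a cycle with probability at most $\exp(-(KT)^2/(2s))=n^{-\omega(1)}$.

Second, some cycle is long. Let $x_0,x_1,\dots$ be a walk under one uniform map, and let $0\le j<j'\le\sqrt s$. Its first repetition is $x_{j'}=x_j$ with probability at least $1/(2s)$. These events are disjoint, and $\Omega(s)$ of them have $j'-j\ge\sqrt s/2$. Each $f_i$ thus has a cycle of length at least $\sqrt s/2$ with constant probability. Some $f_i$ has one except with probability $n^{-3}$.

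Third, long cycles lie in large components of the functional graph. A component and its complement are both mapped into themselves. Conditioned on this event for a set of size $a$, the map on that set is uniform. The expected number of components with $a$ nodes and cycle length $\ell$ is therefore at most
$$\binom sa\Big(\frac as\Big)^a\Big(1-\frac as\Big)^{s-a}\cdot\frac{a(a-1)\cdots(a-\ell+1)}{\ell\,a^\ell}\le e^{-\ell(\ell-1)/(2a)}.$$
Except with probability $Kn^{-4}$, every component of every $f_i|_O$ satisfies $\ell(\ell-1)\le12a\ln n$, and so $\ell^2\le13a\ln n$.

A longest cycle through $y^*$ consequently lies in a component of size at least $s/(52\ln n)$. All $K^2$ starts miss this component with probability at most $n^{-3}$. If one start lies in it, the output is $(r,y^*)$.

Pairs in the same $\Gamma$-orbit lead to the same $(r,O)$. By a union bound over the $n^2$ queries, the readout is a canonizer with probability $1-O(1/n)$.

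Uniform sampling from $\Gamma$ and computing its orbits on pairs take polynomial time [10], and there are only $n^{O(1)}$ seeds. The encoder can therefore build the table, check every query, and repeat on failure. Proposition 4.1 completes the proof. ∎

### A.4 Proof of Theorem 4.3

In this subsection, constants may depend on $q$, and
$$T=2^{\lceil\sqrt{\log n\log\log n}\rceil}.$$
"With high probability" means with failure probability at most $n^{-c}$, where $c$ can be made as large as needed by increasing constants.

We use three published results.

**(F1)** [22] A primitive group $P$ of degree $m$ either has order $m^{O(\log m)}$, or satisfies $\mathrm{Alt}(a)^r\le P\le\mathrm{Sym}(a)\wr\mathrm{Sym}(r)$. In the second case it acts on $r$-tuples of $k$-subsets of $[a]$, with $1\le k\le a/2$ and $m=\binom ak^r$.

**(F2)** [23] There are $m^{O(\log m)}$ conjugacy classes of primitive subgroups of $\mathrm{Sym}(m)$.

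**(F3)** [24, Theorem 5.2B] Let $a$ be sufficiently large and $1\le j\le a/4$. A subgroup of $\mathrm{Sym}(a)$ of index less than $\binom aj$ preserves a set $J$ with $|J|<j$ and contains $\mathrm{Alt}([a]\setminus J)$.

#### Step 1: minimizing a sequence in few rounds

Let a group $H$ act on an ordered set $\Lambda$ of size $O(n)$. Let $\mathcal S$ be an $H$-invariant family of $n^{O(1)}$ sequences over $\Lambda$, each of length $O(\log^2n)$.

Take a sampler with $\varepsilon=1/2$ for all prefixes $p$ of members of $\mathcal S$ and all sequences $(p,\delta,\delta')$ with $\delta,\delta'\in\Lambda$. It has $d=O(\log n)$ generators. Storing them and their inverses on $\Lambda$ takes $O(n\log^2n)$ bits. A word of length $L$ in these generators can be evaluated at a point with $O(L)$ reads.

Write $p^*$ for the lexicographically least member of $Hp$. A *transporter* for $Hp$ is a deterministic procedure $\tau$ that maps each $p'\in Hp$ to a word with $\tau(p')p'=p^*$.

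Suppose $p=p^*$ and $(p,\delta)$ is a longer prefix, where $\delta$ may have several entries. Put $S=H_p$ and $O=S\delta$. A *solver* for $O$ is a deterministic procedure $\sigma$ that maps each $\delta'\in O$ to a word in $S$ sending $\delta'$ to $\min O$. Since $(p,\delta)^*=(p,\min O)$, a transporter for $H(p,\delta)$ is
$$\tau^+(p',\delta')=\sigma\big(\tau(p')\delta'\big)\,\tau(p').\tag{2}$$

A *sample* is the word $\tau(g_ep)g_e\in S$ for a fresh random seed $e$.

**Lemma A.2.** *Draw $D=\lceil C\log n\rceil$ samples $s_1,\dots,s_D$, with $C$ a large constant. Set $A_0=\{\delta\}$ and $A_i=A_{i-1}\cup s_iA_{i-1}$. With high probability, $A_D=O$.*

*Proof.* For a sample $s$ and $\delta',\delta''\in O$,
$$\Pr[s\delta'=\delta'']=\sum_{p'\in Hp}\Pr\big[g_e(p,\delta')=\tau(p')^{-1}(p,\delta'')\big]\ge\frac{|Hp|}{2|H(p,\delta)|}=\frac1{2|O|}.$$
Let $A\ne O$ be the current set, $\mu=\min(|A|,|O\setminus A|)$ and $X=|sA\setminus A|$. Then $X\le\mu$ and
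$$\mathbb EX\ge\frac{|A||O\setminus A|}{2|O|}\ge\frac\mu4.$$
Thus $X\ge\mu/8$ with probability at least $1/7$. Each such success multiplies $|A|$ by at least $9/8$, or multiplies $|O\setminus A|$ by at most $7/8$. So $O(\log n)$ successes suffice, and a Chernoff bound finishes the proof. ∎

Computing the sets $A_i$ gives, for each $\delta'\in O$, a product $w(\delta')$ of at most $D$ samples that maps $\delta$ to $\delta'$. This yields the solver
$$\sigma(\delta')=w(\min O)\,w(\delta')^{-1},\tag{3}$$
whose calls need no further reads.

Call an entry of a sequence *wide* if its orbit under the stabilizer of the preceding entries has more than $T$ points.

**Lemma A.3.** *Assume the following at every wide entry. Given samples of length at most $L$ with $A_D=O$, a solver can be built with high probability from $\operatorname{polylog}n$ fresh seeds and $LT^{O(1)}$ reads. Its words have length $O(L\log n)+T^{O(1)}$, and each call takes $T^{O(1)}$ reads.*

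*Then, after storing $\operatorname{polylog}n$ more bits, a deterministic readout computes $z^*$ and a word mapping $z$ to $z^*$, for every $z\in\mathcal S$. Both the number of reads and the word length are $T^{O(1)}$.*

*Proof.* Start with the empty prefix and the trivial transporter. In each round, apply the current transporter to $z$, so that its processed prefix satisfies $p=p^*$. Draw $D$ samples.

For each $j$, let $\delta$ be the next $j$ entries and compute the sets $A_i$, stopping if one exceeds size $T$. By Lemma A.2, with high probability this decides for every $j$ whether $|O|\le T$.

If some $j\ge1$ passes, take the largest and use solver (3). Otherwise the next entry is wide, and we use the assumed solver for that entry. Extend the transporter by (2).

A round multiplies $|Hp|$ by $|O|$. A wide round multiplies it by more than $T$. By maximality of $j$, so does any other round together with its successor. Since $|Hz|\le n^{O(1)}$, there are $R=O(\log n/\log T)$ rounds.

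Let $L_i\ge d$ bound the word length of the transporter after round $i$. Samples then have length at most $2L_i$, and we may take
$$L_{i+1}\le O(\log n)L_i+T^{O(1)}.$$
Hence $L_R\le(\log n)^{O(R)}T^{O(1)}=T^{O(1)}$, by the choice of $T$.

A call to (2) makes one call to $\tau$, evaluates one word on $O(\log^2n)$ points, and makes one call to $\sigma$. Call costs therefore grow additively over the rounds and remain $T^{O(1)}$. Each round makes $O(\log n)$ transporter calls and $L_iT^{O(1)}$ other reads. The total is $T^{O(1)}$.

The procedure uses $\operatorname{polylog}n$ random bits. By a union bound, one choice of these bits works for all $z\in\mathcal S$. Store that choice. ∎

#### Step 2: describing nodes by sequences

Every finite permutation group has a *structure forest*. In each orbit, take a maximal chain of subgroups from a point stabilizer to the whole group. The corresponding blocks and their translates form a tree under inclusion. The group acts on the forest and fixes its roots. The leaves are the original points, each inner vertex has at least two children, and its stabilizer acts primitively on them.

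Take such a forest for $\Gamma$ on $V$. It has fewer than $2n$ vertices. For an inner vertex $B$, let $P_B$ be the primitive group on its $m_B$ children. Call $B$ *giant* if $P_B$ has the second form in (F1) with $a>T$.

**Non-giant vertices.** Here $\log|P_B|\le T^2$. This is immediate in the first case of (F1). In the second, $a^r\le n$ and $a\le T$ give
$$\log|P_B|\le ra\log a+r\log r\le T\log n+\log^2n.$$
It follows that $P_B$ has a *base* of at most $T^2$ children, meaning a set whose images determine an element of $P_B$.

For each degree, fix a computable list of the primitive groups up to conjugacy, independent of $G$. Store the children of $B$ consecutively, in an order for which $P_B$ equals a listed group. Store its index in the list, which takes $O(\log^2n)$ bits by (F2).

**Giant vertices.** Here $P_B$ acts on $r$ *rows* and on the $ra$ *cells* of $[r]\times[a]$. A child of $B$ corresponds to $kr$ cells, with $k$ in each row. The stabilizer of a row induces at least $\mathrm{Alt}(a)$ on the cells of that row.

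Add these rows and cells as new points for one giant vertex in each orbit. Transport them to the other vertices of the orbit by the induced $\Gamma$-action. Let $\Omega$ consist of all forest vertices, rows and cells. Since $r+ra\le2m_B$, we have $|\Omega|=O(n)$.

Store parent pointers, the cells of each child of a giant vertex, and the rows and cells in consecutive arrays. This takes $O(\log^2n)$ bits per point. Order $\Omega$ by address.

**Itineraries.** An *itinerary* of $v\in V$ lists the forest path from the root to $v$, with insertions. Between a giant vertex and its child on the path, it lists the $r$ rows in any order, followed by that child's $kr$ cells in any order.

At a giant vertex, $2^k\le\binom ak\le n$, so $k\le\log n\le\sqrt a$. Therefore
$$m_B\ge(a/k)^{kr}\ge T^{kr/2}.$$
The product of the $m_B$ along a path is at most $n$, so $\sum kr\le2\log n/\log T$ along the path. An itinerary thus has length $O(\log n)$, and the number of itineraries of a node is
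$$\prod r!\,(kr)!\le(\log n)^{2\sum kr}\le T^4.$$

An itinerary of a $q$-tuple is a concatenation of itineraries of its entries. Let $\mathcal S$ be the family of all these sequences. It is $\Gamma$-invariant and has at most $N=n^{2q}$ members.

Define $\kappa(x)$ by taking the least $z^*$ over all itineraries $z$ of $x$ and listing its $q$ leaves. The itineraries of $\gamma x$ are the $\gamma$-images of those of $x$, so $\kappa$ is a canonizer. There are at most $T^{4q}$ itineraries to try. It remains to verify the hypothesis of Lemma A.3.

Roots and children of giant vertices are fixed by the stabilizer of the preceding entries. A row has an orbit of size at most $r\le T$. A wide entry is therefore either a child of a non-giant vertex or a cell.

#### Step 3: wide children

The parent $B$ occurs in the prefix, so each sample induces an element of $P_B$. Read the index of $P_B$, compute a base of size at most $T^2$, and evaluate the $D$ samples on it. This takes $LT^{O(1)}$ reads and determines their action on all children. The sets $A_i$ and solver (3) can now be computed without further reads.

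#### Step 4: wide cells

Fix a Sylow $2$-subgroup $Q$ of $\Gamma$, and store a structure forest for its action on $\Omega$. Maximal subgroups of a $2$-group have index two, so this forest is binary.

Consider all sequences $(p,\delta)$, where $p$ is a prefix of a member of $\mathcal S$ and $\delta\in\Omega$. Replace each entry by its path in the binary forest. This replacement is injective and $Q$-equivariant. It produces $n^{O(1)}$ sequences of length $O(\log^2n)$ with no wide entries.

Lemma A.3 therefore applies to $Q$ unconditionally, at the cost of another $O(n\log^2n)$ bits. By comparing least images, we can decide with $T^{O(1)}$ reads whether two sequences $(p,\delta)$ lie in the same $Q$-orbit. If they do, we also obtain a word of length $T^{O(1)}$ mapping one to the other.

Now let $\delta$ be a wide cell after the prefix $p$. Put $S=\Gamma_p$ and $O=S\delta$, and let $\Delta$ be the set of $a$ cells in the row of $\delta$. This row occurs in $p$, so $S$ lies in the row stabilizer $\Gamma_\Delta$.

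Since $[\Gamma:S]\le N$, the image of $S$ in $\mathrm{Sym}(\Delta)$ has index at most $2N$. Apply (F3) with $j=\lceil\log N\rceil+2$. As $|O|>T>j$, we obtain $O=\Delta\setminus J$ with $|J|<j$, and $S$ is $2$-transitive on $O$.

**Lemma A.4.** *For distinct $\delta',\delta''\in O$ and a random seed $e$, the sequences $g_e(p,\delta')$ and $g_e(p,\delta'')$ lie in the same $Q$-orbit with probability $\Omega(1/\log n)$.*

*Proof.* The event depends only on $g_e(p,\delta',\delta'')$. Losing a factor of two, we may replace $g_e$ by a uniform $\gamma\in\Gamma$. The event then says that $\delta'$ and $\delta''$ share an orbit of
$$U_\gamma=S\cap\gamma^{-1}Q\gamma.$$

We first bound the number of these orbits. The group $U_\gamma$ is the stabilizer of $p$ in $\gamma^{-1}Q\gamma$, so $|U_\gamma|\ge|Q|/N$. It lies in a Sylow $2$-subgroup $Q'$ of $\Gamma_\Delta$. Since $|Q'|\le|Q|$, its index in $Q'$ is at most $N$.

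The image of $Q'$ on $\Delta$ is a Sylow $2$-subgroup of $\mathrm{Alt}(\Delta)$ or $\mathrm{Sym}(\Delta)$. By Legendre's formula, it has order at least $2^{a-\log a-2}$. The image of $U_\gamma$ thus has order at least $2^{a-\log a-2}/N$.

On the other hand, a permutation $2$-group with orbits of sizes $a_1,\dots,a_t$ has order at most $\prod_i2^{a_i-1}=2^{a-t}$. For every $\gamma$, the number of $U_\gamma$-orbits on $\Delta$ is therefore at most
$$t_0=\log N+\log a+2=O(\log n).$$

By Cauchy–Schwarz and $|O|>T\ge2t_0$, at least $|O|^2/t_0-|O|\ge|O|^2/(2t_0)$ ordered pairs of distinct points of $O$ share a $U_\gamma$-orbit.

Finally, $U_{\gamma s}=s^{-1}U_\gamma s$ for $s\in S$, and $\gamma s$ is uniform. Since $S$ is $2$-transitive on $O$, all ordered pairs of distinct points have the same probability of sharing an orbit. That probability is at least $1/(2t_0)$. ∎

Draw $O(\log^2n)$ seeds. With high probability, every pair of distinct points of $O$ passes the test of Lemma A.4 for at least one seed. For such a seed, the procedure for $Q$ returns a word $w$ with
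$$wg_e(p,\delta')=g_e(p,\delta'').$$
Then $g_e^{-1}wg_e$ lies in $S$, maps $\delta'$ to $\delta''$, and has length $T^{O(1)}$. Words for $\Gamma$ may use the generators of $Q$, since these are also stored on $\Omega$.

A successful test always exhibits an element of $S$, so it never connects $\delta$ to a cell outside $O$. Since $|J|<j$, we find $\min O$ by testing $\delta$ against the first $j$ cells of the row. The same test, with the same seeds, then serves as a solver using $T^{O(1)}$ reads per call.

This verifies the hypothesis of Lemma A.3 for $\Gamma$. The whole table has $O(n\log^2n)$ bits, and evaluating $\kappa$ takes $T^{O(1)}$ reads. Proposition 4.1 gives the statement for links. ∎

### A.5 Proof of Proposition 4.4

**The graph.** Let $B$ be a $2$-connected cubic expander, so that its treewidth is linear in its size. Replace one edge $xy$ by half-edges $\alpha$ at $x$ and $\beta$ at $y$. The remaining graph $B'$ is connected and still has linear treewidth.

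For each edge or half-edge $f$, create nodes $f^0,f^1$ with feature $f$. For each vertex $w$ and each even subset $A$ of its three incident edges or half-edges, create a node $(w,A)$ with feature $w$. For every $f$ incident with $w$, join $(w,A)$ to $f^1$ if $f\in A$, and to $f^0$ otherwise. The resulting graph $G$ is connected, has maximum degree four, and has $n=\Theta(|V(B)|)$ nodes. Set $u=\alpha^0$, $v=\beta^0$ and $v'=\beta^1$.

**Its automorphisms.** A set $\Phi$ of edges and half-edges defines a *flip*. It swaps $f^0$ and $f^1$ for $f\in\Phi$. Wherever the set $\Phi_w$ of its members incident with $w$ has even size, it maps $(w,A)$ to $(w,A\triangle\Phi_w)$. A flip preserves features, adjacency and non-adjacency wherever it is defined. The automorphisms of $G$ are exactly the flips that are defined everywhere.

By the handshake identity, such a flip contains both half-edges or neither. Hence $(u,v)\not\simeq(u,v')$.

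Any two edges at a vertex of $B$ lie on a cycle, and every cycle gives an automorphism. The node orbits are therefore exactly the feature classes. In particular, every flip preserves the embeddings of every invariant encoder.

**Indistinguishability.** We use the bijective pebble game, which characterizes counting logic [27]. By [28], a robber evades $k$ cops in $B'$ whenever $k$ is at most its treewidth. Keep two pebble pairs on $(u,u)$ and $(v,v')$. Treat each of $k$ further pebbles as a cop: at $w$ if its feature is $w$, and at a fixed endpoint of $f$ if its feature is $f$.

Duplicator maintains a set $\Phi$ that contains $\beta$, omits $\alpha$, and has odd degree only at the robber's vertex. Its flip matches all pebble pairs. Initially $\Phi=\{\beta\}$ and the robber is at $y$.

When a pebble is lifted, Duplicator defines a bijection on each feature class separately. Let $P$ be the path along which the robber would escape if the lifted cop were sent to the vertex of that class. On that class, Duplicator uses the flip of $\Phi\triangle E(P)$.

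The path avoids the remaining cops, so this flip agrees with the old one on all pebbled nodes. It ends away from the new cop, so the flip is defined on the chosen class. Once the pebble is placed, Duplicator replaces $\Phi$ by the corresponding set. This maintains the invariant, so Duplicator wins for some $k=\Omega(n)$.

Duplicator's bijections preserve every set definable from the pebbled nodes with the remaining variables. They therefore couple successive uniform choices from such sets in the two runs, with equal observations. This also proves the claim about adaptive readouts in Section 4.1. ∎
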